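# A Quadratically Convergent Bundle Method for Solving Subanalytic Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study equilibrium problems on a compact convex set, for a continuous bifunction that is convex in its second argument. We give a deterministic bundle method which uses only approximate values of the bifunction and whose stopping test is met after finitely many steps. When the bifunction is subanalytic, for instance semialgebraic, the iterates converge R-quadratically to a solution, with a bounded number of evaluations per iteration. A certified accuracy $\Delta$ then costs $O(\log\log(1/\Delta))$ evaluations. No monotonicity, Lipschitz condition or regularity of the solution is required. The result is asymptotic: the constants depend on the problem, and the length of an initial search is not estimated. For deterministic methods, we prove that this order of complexity is optimal. We also prove that it cannot be reached through the subgradient variational inequality reformulation, and that it does not extend to all o-minimal structures. Finally, we apply the method to variational inequalities and Nash equilibrium problems with subanalytic data.

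**Keywords** Equilibrium problems · Bundle methods · Quadratic convergence · Subanalytic functions · Oracle complexity

**Mathematics Subject Classification (2020)** 90C33 · 49J40 · 90C56 · 32B20

## 1 Introduction

We are given a nonempty compact convex set $C\subset\mathbb R^n$ and a continuous function $f:C\times C\to\mathbb R$ which vanishes on the diagonal and is convex in its second argument. The equilibrium problem is to

$$(EP)\qquad \text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C.$$

Convex programs, saddle point problems, variational inequalities and Nash games can all be written in this form [1]. We put $f_x=f(x,\cdot)$ and measure the error at $x\in C$ by the gap function

$$G(x)=-\min_{y\in C}f_x(y).$$

It is continuous and nonnegative, and its zeros are the solutions of (EP).

In its simplest form, the auxiliary problem method of Mastroeni [18] moves from $x$ to the minimizer over $C$ of $\epsilon f_x+\frac12\|\cdot-x\|^2$. For a nonsmooth $f_x$, this subproblem is itself hard. Nguyen, Strodiot and Nguyen [22], building on Konnov [14] and Salmon et al. [26], replace $f_x$ by a piecewise linear minorant with few pieces, which is improved by null steps until a descent test holds. They prove convergence under a monotonicity condition coupled with a Lipschitz-type condition. The model case is

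$$f(x,y)+f(y,x)\le-\gamma\|x-y\|^2, \tag{1}$$

$$f(x,z)-f(y,z)-f(x,y)\le c\|x-y\|^2+d\|y-z\|^2, \tag{2}$$

with $0<c<\gamma$ and $d>0$. They also give a stopping test which produces $\Delta$-stationary points. Every $x$ with $G(x)\le\Delta$ is $\Delta$-stationary in their sense. As an alternative, they mention solving the variational inequality with operator $x\mapsto\partial f_x(x)$, as in Gol'shtein [12].

This work leaves open how many evaluations of $f$ are needed, null steps included, and whether the two approaches are equally powerful.

Under conditions such as (1) and (2), linear convergence is known when the subproblems are solved exactly [21]. Without monotonicity, (EP) contains Brouwer's fixed point problem, whose worst-case cost over Lipschitz maps grows like a power of $1/\Delta$ when $n\ge3$ [13]. The available superlinear results rely on additional structure. Simplicial methods converge quadratically for smooth equations with a nonsingular Jacobian [25]. Nonsmooth Newton methods [23], [2], [11] use generalized derivatives and a nonsingularity or regularity condition at the solution.

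For nonsmooth minimization, superlinear convergence was obtained in one variable by Lemaréchal and Mifflin [16], and for serious steps under structural assumptions by Mifflin and Sagastizábal [19]. Lewis and Wylie [17] treat nondegenerate max functions using Hessians. Charisopoulos and Davis [5] treat sharp semismooth problems with known optimal value, including metrically subregular equations. Gebken and Ulbrich [10] use higher derivatives and a growth condition.

We show that one assumption on the data is enough for the general problem (EP): *if $f$ is subanalytic, a bundle method which uses only values of $f$ converges R-quadratically, with a bounded number of evaluations per iteration.* The assumption holds for continuous functions built from polynomials, analytic functions on compact boxes, rational powers, maxima and eigenvalues of symmetric matrices. The method is not told how $f$ is built. The problem may be nonmonotone, $f$ need not be Lipschitz continuous, and the solutions may be degenerate or nonisolated. In contrast, no deterministic method which sees only $\partial f_x(x)$ can guarantee more than linear convergence, even for semialgebraic problems in one variable satisfying (1) and (2).

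Our theorem concerns the cost of high accuracy. The method begins with an exhaustive search, and we make no claim about its practical efficiency.

The main idea is to choose the bundle so that the solution of the subproblem of [22] depends *continuously* on $x$. We use difference quotients at points attached to $x$, and lower each cut by a computable bound on its error. A dimension count shows that $n+1$ generic points give an accurate model for all $x$ at once. A perturbed fixed point equation for the resulting map is solvable by Brouwer's theorem. For a generic perturbation, its solutions lie on finitely many curves which avoid all the singularities of the map. We follow one of these curves, squaring its parameter at each step.

Several ingredients are classical. Continuous approximations of set-valued maps go back to Cellina [4], and generic homotopies to Chow, Mallet-Paret and Yorke [6]. Difference quotients at random points serve as approximate subgradients in [15]. Extrapolation of fractional power series was used for singular analytic systems by Morgan, Sommese and Wampler [20], and a related device for degenerate complementarity problems by Stoer, Wechs and Mizuno [28].

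In Section 2, we present a general algorithm for following the fixed points of a family of continuous maps. In Section 3, we construct the continuous bundle and prove the main result, Theorem 3. Section 4 contains the lower bounds, and Section 5 the applications.

## 2 A General Algorithm

A subset of $\mathbb R^d$ is *semianalytic* if, near each point of $\mathbb R^d$, it is a finite union of sets given by finitely many analytic equations and inequalities. It is *subanalytic* if it is locally the projection of a bounded semianalytic set. We call it *definable* if its image under $(x_i)\mapsto(x_i/\sqrt{1+x_i^2})$ is subanalytic. Semialgebraic sets and bounded subanalytic sets are definable. A function is subanalytic, or definable, when its graph is. For our function $f$ the two notions coincide.

We use the following standard facts (see [7], [8], [9]).

**(S1)** A set described by a formula involving definable sets, arithmetic operations, inequalities and quantifiers over real variables is definable.

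**(S2)** A definable subset of $\mathbb R^d$ has dimension less than $d$ if and only if it has measure zero, and if and only if it is nowhere dense. A nonempty one has dimension zero if and only if it is discrete, and it is then finite. Definable maps do not increase dimension. If $S\subset\mathbb R^d\times\mathbb R^e$ is definable, so is the set $X_i$ of points of $\mathbb R^d$ over which the fiber of $S$ has dimension $i$. The part of $S$ over $X_i$ has dimension $\dim X_i+i$.

**(S3)** A definable map on an open set is of class $C^2$ outside a closed definable set of lower dimension. A definable subset of $(0,1)\times\mathbb R^n$ with finite fibers is, over some interval $(0,t_0)$, a finite union of graphs of definable maps.

**(S4)** If $g:(0,t_0)\to\mathbb R$ is bounded and definable, there is an integer $q\ge1$ such that $g(s^q)$ agrees, for small $s>0$, with a function analytic at $0$. In particular, if $g>0$, then $g(t)>t^\kappa$ for some integer $\kappa\ge1$ and all small $t$. If $g(t)\to0$ as $t\to0$, then $|g(t)|\le t^\alpha$ for some $\alpha>0$ and all small $t$.

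Let $\mathbb B$ be the open unit ball of $\mathbb R^n$ and $e_1,\dots,e_n$ the canonical basis. In this section, $T:(0,\frac12)\times\mathbb R^n\to C$ is a map such that $T(t,\cdot)$ is continuous for each $t$. Given $w\in\mathbb B$ and an integer $q\ge1$, we set

$$E(s,z)=z-T(s^q,z)-s^{2q}w. \tag{3}$$

By Brouwer's theorem on the set $C+s^{2q}w$, the map $E(s,\cdot)$ has a zero.

In the next algorithm, $\tilde E$ denotes a value of $E$ computed with an error of norm at most

$$\eta=s^{3m^2}, \tag{4}$$

where $s$ is the current value of the parameter.

**A General Algorithm.**
*Let $w\in\mathbb B$, integers $q\ge1$ and $m\ge2$, and $s\in(0,\frac18]$ be given.*

Step 1. *Find $z\in\mathbb R^n$ such that $\|\tilde E(s,z)\|\le s^{2m}$.*

Step 2. *Form the matrix $A$ with columns $s^{-m}[\tilde E(s,z+s^me_i)-\tilde E(s,z)]$, $i=1,\dots,n$. If $A$ is singular, STOP.*

Step 3. *For $i=0,\dots,2m$, put $\sigma_i=s-is^m$. Starting from $u=z$, replace $u$ by $u-A^{-1}\tilde E(\sigma_i,u)$ a total of $4m$ times, and call the result $u_i$.*

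Step 4. *Let $z^+$ be the value at $s^2$ of the polynomial curve of degree at most $2m$ which equals $u_i$ at $\sigma_i$ for all $i$. If $\|z^+-z\|>\sqrt s$, STOP. Otherwise, replace $(s,z)$ by $(s^2,z^+)$ and go to Step 2.*

Step 1 can be completed with finitely many evaluations. Indeed, $E(s,\cdot)$ is continuous and has a zero, and $\eta\le s^{2m}/2$, so it suffices to try the rational points in turn. A simplicial method [27] is the classical alternative. The nodes $\sigma_i$ lie in $[s/2,s]$, because $2m\,8^{1-m}\le\frac12$. A successful pass through Steps 2–4 is called a *serious step*. It takes $n+1+4m(2m+1)$ evaluations of $E$.

We first describe the zeros of $E$, and then prove that the algorithm follows them.

**Lemma 1** *Assume that $T$ is definable. For every $w\in\mathbb B$ outside a nowhere dense set of measure zero, there is an integer $q_0\ge1$ with the following property. For each positive multiple $q$ of $q_0$, there are curves $\zeta_1,\dots,\zeta_\nu$, analytic at $0$, and an integer $\kappa\ge1$ such that, for all small $s>0$:*

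*(a) the zeros of $E(s,\cdot)$ are the points $\zeta_j(s)$, and*

$$\min_j\|z-\zeta_j(s)\|\le s^{-\kappa}\|E(s,z)\|\quad\text{for all } z\in\mathbb R^n;$$

*(b) for each $j$, the map $E$ is of class $C^1$ on the open ball of $\mathbb R^{n+1}$ with center $(s,\zeta_j(s))$ and radius $s^\kappa$. On this ball, $DE$ is bounded by $s^{-\kappa}$ and Lipschitz continuous with constant $s^{-\kappa}$. Moreover, $\|D_zE(s,\zeta_j(s))^{-1}\|\le s^{-\kappa}$.*

*Proof.* Consider the definable map

$$\Psi(t,z)=\big(t,\;t^{-2}(z-T(t,z))\big).$$

By (S3), it is $C^2$ on an open definable set $U$ whose complement in the domain has dimension at most $n$. Let $S$ consist of this complement and of the critical points of $\Psi$ in $U$. By (S2) and Sard's theorem, $\dim\Psi(S)\le n$. Hence the set of those $w$ for which $\{t:(t,w)\in\Psi(S)\}$ is infinite has dimension at most $n-1$. Take $w$ outside this set.

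For all small $t$, we then have $(t,w)\notin\Psi(S)$. So, at every solution of

$$z-T(t,z)=t^2w,$$

the map $T$ is $C^2$ near $(t,z)$ and $I-D_zT(t,z)$ is invertible. These solutions are isolated, and thus finite in number. By (S3), they form finitely many definable curves for small $t$. The curves are bounded because $T$ takes its values in $C$. By (S4), they become analytic at $0$ after the substitution $t=s^q$, whenever $q$ is a multiple of a suitable $q_0$. This defines the $\zeta_j$.

Fix a small $s>0$. We claim that (a) and (b) hold with some $\rho\in(0,1]$ in place of $s^\kappa$. For (b), this follows from the smoothness and invertibility just proved. For (a), consider the ratio $\min_j\|z-\zeta_j(s)\|/\|E(s,z)\|$. It is bounded near each zero, because the derivative there is invertible. It is bounded at infinity, because $E(s,z)-z$ is bounded. By continuity, it is bounded on the remaining compact set. This proves the claim.

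Both properties persist when $\rho$ decreases. The supremum of the admissible values of $\rho$ is a positive function of $s$, definable by (S1). By (S4), it exceeds $s^\kappa$ for some $\kappa$ and all small $s$. □

**Theorem 1** *Let $T,w,q,\kappa$ be as in Lemma 1, and let $m\ge4\kappa+2q$. If the initial value of $s$ is small enough, the General Algorithm never stops, and every pair $(s,z)$ that it generates satisfies*

$$\|z-T(t,z)\|\le2t^2,\quad\text{where } t=s^q. \tag{5}$$

*Proof.* The constants in $O(\cdot)$ below are independent of $s$, $z$ and the evaluation errors, and $s$ is assumed to be small. We prove by induction that, for one curve $\zeta$ of Lemma 1,

$$\|z-\zeta(s)\|\le s^m. \tag{6}$$

By (b), this gives $\|E(s,z)\|\le s^{m-\kappa}\le t^2$, and hence (5).

After Step 1, we have $\|E(s,z)\|\le2s^{2m}$. By (a), some curve satisfies $\|z-\zeta(s)\|\le2s^{2m-\kappa}\le s^m$.

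Suppose now that (6) holds, and put $A_*=D_zE(s,\zeta(s))$. Since $\zeta$ is analytic at $0$, we have $\|\zeta(\sigma_i)-\zeta(s)\|=O(s^m)$. So there is a constant $K\ge1$ such that $z$ belongs to each closed ball $B_i$ with center $\zeta(\sigma_i)$ and radius $Ks^m$.

The points $(\sigma_i,u)$ with $u\in B_i$, and the segments used in Step 2, are within $O(s^m)$ of $(s,\zeta(s))$. By (b), at all these points,

$$D_zE=A_*+O(s^{m-\kappa}).$$

As $\eta s^{-m}\le s^m$, we also have $A=A_*+O(s^{m-\kappa})$. Since $\|A_*^{-1}\|\le s^{-\kappa}$ and $m>2\kappa$, the matrix $A$ is invertible and $\|A^{-1}\|\le2s^{-\kappa}$.

Let $u\in B_i$. Then $E(\sigma_i,u)=\bar A\,(u-\zeta(\sigma_i))$, where $\bar A$ is the mean of $D_zE(\sigma_i,\cdot)$ on the segment from $\zeta(\sigma_i)$ to $u$. Because $m/2\ge2\kappa+1$,

$$\|I-A^{-1}\bar A\|=O(s^{m-2\kappa})\le s^{m/2}.$$

Consequently, the point $u'=u-A^{-1}\tilde E(\sigma_i,u)$ satisfies

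$$\|u'-\zeta(\sigma_i)\|\le s^{m/2}\|u-\zeta(\sigma_i)\|+2s^{3m^2-\kappa}.$$

In particular, $u'\in B_i$. After $4m$ such steps, and since $m^2\ge m+\kappa$, we obtain

$$\|u_i-\zeta(\sigma_i)\|\le Ks^{2m^2+m}+4s^{3m^2-\kappa}=O(s^{2m^2+m}). \tag{7}$$

The nodes and the point $s^2$ lie in $[0,s]$, and the nodes are at least $s^m$ apart. So each Lagrange basis polynomial has modulus at most $(s/s^m)^{2m}$ at $s^2$. The errors (7) therefore contribute $O(s^{3m})$ to $z^+$. The error of interpolating $\zeta$ itself is $O(s^{2m+1})$, by the usual remainder formula applied to each coordinate. Hence

$$\|z^+-\zeta(s^2)\|=O(s^{2m+1})\le(s^2)^m,$$

which is (6) for the next pair. Finally, $\|\zeta(s^2)-\zeta(s)\|=O(s)$ gives $\|z^+-z\|=O(s)\le\sqrt s$. So no STOP occurs. □

## 3 A Bundle Algorithm

We now construct, from values of $f$, a map $T$ for which (5) forces a small gap. As in [22], the set $C$ is known, and we can solve simple convex problems over it. After an affine change of variables in the affine hull of $C$, we may assume that $C$ contains the closed ball of radius $2$ centered at the origin. We denote by $D\ge4$ a bound on the diameter of $C$, and by $P$ the projection onto $C$.

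Let $v=(v_1,\dots,v_J)\in\mathbb B^J$, $x\in C$ and $0<h\le t<\frac12$. The bundle points are

$$y_j=(1-t)x+tv_j,\qquad j=1,\dots,J.$$

The closed ball of radius $t$ around $y_j$ is contained in $C$. We define vectors $g_j^+,g_j^-$ and numbers $b_j$ by

$$(g_j^\pm)_i=\pm\frac{f_x(y_j\pm he_i)-f_x(y_j)}{h},\qquad b_j=\|g_j^+-g_j^-\|.$$

By convexity, $b_j$ is nondecreasing in $h$, and every $\xi\in\partial f_x(y_j)$ satisfies $g_j^-\le\xi\le g_j^+$ componentwise. Hence

$$\|g_j^+-\xi\|\le b_j. \tag{8}$$

Our model of $f_x$ is the piecewise linear convex function

$$\bar f_x(y)=\max_{1\le j\le J}\big\{f_x(y_j)+\langle g_j^+,y-y_j\rangle-Db_j\big\}. \tag{9}$$

It requires $J(2n+1)$ values of $f$. We associate with it the subproblem

$$(\bar P_x)\qquad\min_{y\in C}\Big\{\bar f_x(y)+\tfrac12\|y-x\|^2\Big\}$$

and the number $\delta(x)=-\min_{y\in C}\bar f_x(y)$. When $C$ is a polyhedron, these amount to a quadratic program and a linear program.

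The following quantities appear only in the analysis:

$$M=\max_{C\times C}|f|,\qquad \omega(r)=\max\{|f(x,y)|:x,y\in C,\ \|x-y\|\le r\},$$

$$\Omega(t)=3\omega(2Dt)+(3D+4M)t.$$

Since $f$ is continuous and vanishes on the diagonal, $\Omega(t)\to0$ as $t\to0$.

**Proposition 1** *(i) We have $\bar f_x\le f_x$ on $C$, and hence $G(x)\le\delta(x)$.*

*(ii) Let $y$ solve $(\bar P_x)$. If $\|x-y\|\le2t^2$ and $\min_jb_j\le t$, then $\delta(x)\le\Omega(t)$.*

*Proof.* (i) Let $\xi\in\partial f_x(y_j)$. By (8), the $j$th affine function in (9) is at most $f_x(y_j)+\langle\xi,\cdot-y_j\rangle$ on $C$, and so at most $f_x$.

(ii) Choose $j$ with $b_j\le t$, and $\xi\in\partial f_x(y_j)$. The subgradient inequality on the ball of radius $t$ around $y_j$ gives $\|\xi\|\le2M/t$. The point $y_j'=2y_j-x=(1-2t)x+2tv_j$ belongs to $C$, so

$$\langle\xi,y_j-x\rangle\le f_x(y_j')-f_x(y_j).$$

Using (8), we obtain

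$$\begin{aligned}\bar f_x(y)&\ge f_x(y_j)-\langle\xi,y_j-x\rangle+\langle\xi,y-x\rangle-2Db_j\\ &\ge2f_x(y_j)-f_x(y_j')-4Mt-2Dt\\ &\ge-3\omega(2Dt)-4Mt-2Dt.\end{aligned}$$

By the optimality condition of $(\bar P_x)$, for every $u\in C$,

$$\bar f_x(u)\ge\bar f_x(y)+\langle x-y,u-y\rangle\ge\bar f_x(y)-Dt.$$

The two estimates give the result. □

To use (ii), we need the condition

$$\min_{1\le j\le J}b_j\le t\quad\text{for every } x\in C. \tag{10}$$

It must hold for every $x$, because we do not control where the fixed points lie. The next lemma shows that, for subanalytic $f$, one bundle of size $n+1$ works at all small scales.

**Lemma 2** *(i) For each $t\in(0,\frac12)$, there are $J$, a rational $v\in\mathbb B^J$ and an integer $a\ge1$ such that (10) holds with $h=t^a$.*

*(ii) Assume that $f$ is subanalytic, and let $J=n+1$. For every $v\in\mathbb B^{n+1}$ outside a nowhere dense set of measure zero, there is an integer $a\ge1$ such that (10) holds with $h=t^a$ for all small $t>0$.*

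*Proof.* Let $\Sigma_x$ be the set of interior points of $C$ at which $f_x$ is not differentiable. It has measure zero ([24], Theorem 25.5). If $y_j\notin\Sigma_x$, then $b_j$ decreases to zero with $h$.

(i) For each $x$, choose $v_x\in\mathbb B$ with $(1-t)x+tv_x\notin\Sigma_x$. Then choose $h_x$ so that the corresponding number $b$ is less than $t$. For fixed $h_x$, this number is continuous in $x$ and $v_x$. So we may take $v_x$ rational, and the inequality persists in a neighborhood of $x$. Finitely many such neighborhoods cover $C$. Take the corresponding points $v_x$, and choose $a$ so that $t^a$ is less than all the corresponding $h_x$.

(ii) By (S1) and (S2), $\dim\Sigma_x\le n-1$ for every $x$. Consider the definable set

$$W=\{(v,t,x)\in\mathbb B^{n+1}\times(0,\tfrac12)\times C:\ (1-t)x+tv_j\in\Sigma_x\text{ for all } j\}.$$

Its fiber over $(t,x)$ is a product of $n+1$ sets of dimension at most $n-1$. Thus

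$$\dim W\le(n+1)+(n+1)(n-1)=n(n+1).$$

The same bound holds for the image $W'$ of $W$ under $(v,t,x)\mapsto(v,t)$. Therefore the set of those $v$ for which $\{t:(v,t)\in W'\}$ is infinite has dimension less than $n(n+1)=\dim\mathbb B^{n+1}$. Take $v$ outside this set.

For each small $t$ and every $x\in C$, at least one $y_j$ then lies outside $\Sigma_x$. So the continuous functions $x\mapsto\min_jb_j$ decrease pointwise to zero as $h$ decreases to zero. By Dini's theorem, the convergence is uniform on $C$. It follows that

$$h(t)=\sup\{h\in(0,t]:\ (10)\text{ holds}\}$$

is positive. This function is definable, so (S4) gives $h(t)>t^a$ for some $a$ and all small $t$. The monotonicity of $b_j$ in $h$ completes the proof. □

Given $v$ and $a$, we now define

$$T(t,z)=\text{the solution of }(\bar P_x)\text{ for } x=P(z)\text{ and } h=t^a. \tag{11}$$

Since $T(t,z)\in C$ and $P$ is nonexpansive,

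$$\|P(z)-T(t,z)\|\le\|z-T(t,z)\|. \tag{12}$$

**Lemma 3** *The map $T(t,\cdot)$ is continuous, and $T$ is definable when $f$ is subanalytic. If $0<\eta\le1$ and the values of $f$ have errors at most $h\eta^2/(14\sqrt nD)$, then the computed values of $T(t,z)$ and $\delta(P(z))$ have errors at most $\eta$.*

*Proof.* Suppose that two functions, strongly convex with modulus $1$, differ by at most $\beta$ on $C$. Adding the two growth inequalities at their minimizers shows that the minimizers are at most $\sqrt{2\beta}$ apart. The objective of $(\bar P_x)$ is continuous in $(x,y)$ on the compact set $C\times C$. Hence $T(t,\cdot)$ is continuous. Definability follows from (S1).

Errors of size $\varepsilon$ in the values change $g_j^+$ by at most $2\sqrt n\varepsilon/h$, and $b_j$ by at most $4\sqrt n\varepsilon/h$. They therefore change $\bar f_x$ on $C$ by at most $\beta=7\sqrt nD\varepsilon/h$. For the stated tolerance, $\beta\le\eta^2/2$. □

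Suitable parameters are not known in advance, so the algorithm tries them in turn. A *design* is a tuple $(v,w,a,q,m,s)$ in which $v\in\mathbb B^J$ for some $J$, the points $v$ and $w\in\mathbb B$ are rational, $a,q\ge1$ and $m\ge2$ are integers, and $s\in\{2^{-3},2^{-4},\dots\}$. There are countably many designs. We fix a list of them, independent of $f$. Each design determines a map $E$ through (3) and (11), and all evaluations are made with the tolerance (4).

**Bundle Algorithm for solving problem (EP).**
*Set $k=0$.*

Step 1. *Take the next design from the list, and find $z$ by Step 1 of the General Algorithm.*

Step 2. *Increase $k$ by 1, and set $x^k=P(z)$ and $s_k=s$. Compute an approximation $\tilde\delta$ of $\delta(x^k)$ for $t=s^q$ and $h=t^a$. Set $\Delta_k=\tilde\delta+\eta$. If $\Delta_k>s$, go to Step 1.*

Step 3. *Attempt one serious step of the General Algorithm. If a STOP occurs, go to Step 1. Otherwise, go to Step 2 with the new pair $(s,z)$.*

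For a tolerance $\Delta>0$, the stopping test is $\Delta_k\le\Delta$. Our first result about this algorithm does not assume subanalyticity.

**Theorem 2** *We have $G(x^k)\le\Delta_k$ for all $k$, and $\liminf_k\Delta_k=0$. So the stopping test is met after finitely many evaluations.*

*If Step 1 is executed only finitely many times, there are an index $k_0$ and a solution $x^*$ of (EP) such that, for all $k\ge k_0$,*

$$s_{k+1}=s_k^2,\qquad\Delta_k\le s_k,\qquad\|x^k-x^*\|\le2\sqrt{s_k}. \tag{13}$$

*Proof.* Proposition 1(i) gives

$$G(x^k)\le\delta(x^k)\le\Delta_k\le\delta(x^k)+2\eta. \tag{14}$$

Suppose first that Step 1 is executed finitely many times. Let $k_0$ be the first index generated by the last design. For $k\ge k_0$, all the tests succeed. Hence $s_{k+1}=s_k^2$, $\Delta_k\le s_k$ and $\|x^{k+1}-x^k\|\le\sqrt{s_k}$. Since $\sqrt{s_{k+1}}\le\frac12\sqrt{s_k}$, the sequence converges to some $x^*\in C$, and (13) holds. By continuity, $G(x^*)=0$.

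Otherwise, every design is used. Let $t=2^{-p}$ with $p\ge3$, take $v$ and $a$ from Lemma 2(i), and consider the design $(v,0,a,1,2,t)$. Its starting point satisfies $\|z-T(t,z)\|\le t^4+\eta\le2t^2$. By (12), Proposition 1(ii) and (14), the corresponding iterate has $\Delta_k\le\Omega(t)+2t$. This bound tends to zero as $p\to\infty$. □

We can now prove the main result.

**Theorem 3** *Let $C$ be compact and convex. Let $f:C\times C\to\mathbb R$ be continuous and subanalytic, with $f(x,x)=0$ and $f(x,\cdot)$ convex for all $x\in C$. Then Step 1 of the Bundle Algorithm is executed only finitely many times. Consequently:*

*(i) the sequence $\{x^k\}$ converges R-quadratically to a solution $x^*$ of (EP), with the bounds (13);*

*(ii) for $k\ge k_0$, each iteration uses $J(2n+1)\big(n+2+4m(2m+1)\big)$ values of $f$, where $J$ and $m$ belong to the last design;*

*(iii) as $\Delta\to0$, an iterate with $G(x^k)\le\Delta_k\le\Delta$ and $\|x^k-x^*\|\le\Delta$ is obtained from $O(\log\log(1/\Delta))$ values of $f$. The numbers of digits required in these values add up to $O(\log(1/\Delta))$.*

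*The constants depend on $f$ and $C$.*

*Proof.* It suffices to find a design that the algorithm never leaves once it has been reached. We choose its entries in the following order.

1. Take a rational $v\in\mathbb B^{n+1}$ and an integer $a$ as in Lemma 2(ii). This is possible because the exceptional set is nowhere dense. By Lemma 3, the resulting map $T$ satisfies the assumptions of Lemma 1.
2. Take a rational $w$ and an integer $q_0$ as in Lemma 1.
3. The function $\Omega$ is definable and tends to zero, so $\Omega(t)\le t^\alpha$ for some $\alpha>0$ and all small $t$. Take a multiple $q$ of $q_0$ with $q\alpha\ge2$.
4. Take $\kappa$ from Lemma 1, and then $m\ge4\kappa+2q$.
5. Take the initial $s$ so small that Theorem 1 applies, and that both (10) and $\Omega(t)\le t^\alpha$ hold for all $t\le s^q$.

With this design, Theorem 1 shows that every serious step succeeds and that every pair $(s,z)$ satisfies (5). By (12), Proposition 1(ii) and (14),

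$$\Delta_k\le\Omega(s^q)+2\eta\le s^2+2s^{3m^2}\le s.$$

So the test in Step 2 also succeeds, and the design is never left.

Statement (i) now follows from Theorem 2. An iteration evaluates $n+1+4m(2m+1)$ models in the serious step and one more in Step 2. This gives (ii).

Since $s_k\le8^{-2^{k-k_0}}$, the inequality $2\sqrt{s_k}\le\Delta$ first holds at an index $k=O(\log\log(1/\Delta))$. At that index, $\log(1/s_k)=O(\log(1/\Delta))$. The work done before $k_0$ is finite and independent of $\Delta$. By (4), Lemma 3 and $\sigma_i\ge s/2$, each value used at iteration $k$ requires $O(\log(1/s_k))$ digits. These bounds form a geometric progression, which proves (iii). □

**Remark 1** The proof of Theorem 3 uses only designs with $J=n+1$. It also shows that, for almost every $v$ and then almost every $w$, these two entries can be fixed once and for all. Only $a$, $q$, $m$ and the initial $s$ then have to be searched for.

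## 4 Lower Bounds

In this section, $C=[-\frac12,\frac12]$. A *method* is a deterministic rule which generates points $x^1,x^2,\dots$ of $C$, each one depending on the answers received at the previous ones. Approximate solutions reported by a method can be inserted in this sequence. This changes the count by at most a factor of about two, and does not affect our conclusions.

We first compare the two approaches discussed in [22].

**Proposition 2** *Consider a method which receives only the set $\partial f_{x^N}(x^N)$ at step $N$. There is a semialgebraic problem satisfying (1) and (2), with $\gamma=1$ and $c=d=\frac12$, for which $|x^N-x^*|\ge4^{-N}$ for all $N$.*

*Proof.* For $\theta\in C$, let

$$f(x,y)=|y-\theta|-|x-\theta|+x(y-x).$$

The left sides of (1) and (2) are $-(x-y)^2$ and $(x-y)(z-y)$. So both conditions hold, and $x^*=\theta$. At $x\ne\theta$, the answer depends on $\theta$ only through the sign of $x-\theta$.

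Put $I_0=C$. Given $I_{N-1}$ and $x^N$, let $I_N$ be the first or the last closed quarter of $I_{N-1}$, chosen at distance at least $4^{-N}$ from $x^N$. The answer at $x^N$ is the same for all $\theta\in I_N$, so $x^{N+1}$ is determined. The common point $\theta$ of the intervals $I_N$ has the required property. □

Theorem 3 applies to the same problem. So the values of $f$ away from the diagonal reduce its cost from at least a multiple of $\log(1/\Delta)$ to $O(\log\log(1/\Delta))$.

The next theorem allows much more information than our algorithm uses. Its proof is an interpolation argument in the spirit of Brent, Winograd and Wolfe [3]. We write $\mathbb R_{\rm an,exp}$ for the o-minimal structure obtained by adding the exponential function on the whole line to the definable sets of Section 2 (see [9]).

**Theorem 4** *Consider a method which receives the whole function $f(x^N,\cdot)$ at step $N$. Consider problems $f(x,y)=F(x)(y-x)$ in which all difference quotients of $F$ lie in $[\frac45,\frac43]$, and put $r_N=\min\{|x^N-x^*|,G(x^N)\}$.*

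*(i) For every $\rho>1$, there is such a problem with $F$ subanalytic and $r_N\ge\exp(-\rho^N)$ for all large $N$.*

*(ii) There is such a problem with $F$ definable in $\mathbb R_{\rm an,exp}$ and $r_N\ge\exp(-N^3)$ for all large $N$.*

*Proof.* We describe a family of problems, select one of them, and estimate its errors.

*(1) The family.* For $0<u\le1$, let $\tau(u)=u^{1/q}$ in case (i), where the integer $q$ is chosen below. In case (ii), let $\tau(u)=1/(1-\log u)$. In both cases, $\tau$ is an increasing bijection of $(0,1]$ and $0<u\tau'(u)\le1$.

For a power series $H(s)=\sum c_is^i$, put $\|H\|=\sum2^i|c_i|$. This norm is submultiplicative, and $|H|+|H'|\le\|H\|$ on $[0,1]$. Given $|\theta|\le\frac14$ and $\|H_\pm\|\le\frac14$, define $\Phi(0)=\theta$ and

$$\Phi(u)=\theta+u\big(1+H_\pm(\tau(|u|))\big)\quad\text{for } 0<\pm u\le1.$$

This function is continuous, satisfies $\frac34\le\Phi'\le\frac54$ away from $0$, and has range containing $C$. Let $F$ be the restriction of $\Phi^{-1}$ to $C$. Its difference quotients lie in $[\frac45,\frac43]$, and $x^*=\theta$. Since $H_\pm$ are analytic for $|s|<2$, the function $F$ belongs to the required class. Moreover,

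$$|x-x^*|\ge\tfrac34|F(x)|,\qquad G(x)\ge\tfrac14|F(x)|. \tag{15}$$

*(2) The selection.* Start with $\theta=0$ and $H_\pm=0$. Suppose that nonzero values $u_i=F(x^i)$, $i\le N$, have been given to the method, and that the current $\Phi$ satisfies $\Phi(u_i)=x^i$. These values determine $x^{N+1}$.

Put $\chi=1/\tau^{-1}$, where $\tau^{-1}$ is the inverse function of $\tau$. Let $p_\pm$ be the polynomial of least degree interpolating $\chi$ at the distinct points $\tau(|u_i|)$ with $\pm u_i>0$, or zero if there are no such points. Set

$$K_N=\max\{1,\|p_+\|,\|p_-\|\}.$$

For any $\varepsilon$, the change

$$(\theta,H_+,H_-)\longmapsto(\theta+\varepsilon,\;H_+-\varepsilon p_+,\;H_-+\varepsilon p_-)$$

leaves all the values $\Phi(u_i)$ unchanged. We make this change with $|\varepsilon|=2^{-N-3}/K_N$, and choose its sign so that the new $\theta$ is at distance at least $|\varepsilon|$ from $x^{N+1}$. The next answer $u_{N+1}=\Phi^{-1}(x^{N+1})$ satisfies

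$$|u_{N+1}|\ge2^{-N-4}/K_N. \tag{16}$$

Since $\sum_{N\ge0}2^{-N-3}=\frac14$, the parameters remain admissible and converge. The limit problem gives all the answers $u_N$.

*(3) The estimates.* Let $L_N=\max_{i\le N}(1-\log|u_i|)$. By (15), it suffices to bound $L_N$. By (16),

$$L_{N+1}\le\max\{L_N,\ \log K_N+N+5\}.$$

Each factor $s-s_i$ with $0<s_i\le1$ has norm at most $3$. Newton's interpolation formula therefore bounds $\|p_\pm\|$ by $3^N$ times the largest modulus of a divided difference $\chi[s_0,\dots,s_k]$ at the nodes, where $k<N$.

In case (i), $\chi(s)=s^{-q}$. The divided difference of $s\mapsto1/(s-\lambda)$ is $(-1)^k/\prod_i(s_i-\lambda)$. Comparing the coefficients of $\lambda^{q-1}$ gives

$$|\chi[s_0,\dots,s_k]|\le\frac{(k+1)^{q-1}\max_is_i^{1-q}}{s_0\cdots s_k}\le N^q\exp\Big(L_N+\frac1q\sum_{i=1}^NL_i\Big).$$

Hence, for a constant $c_q$ and all $N\ge1$,

$$L_{N+1}\le L_N+\frac1q\sum_{i=1}^NL_i+c_qN.$$

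Take $1<\rho_0<\rho$, and take $q$ so large that $1+\rho_0/(q(\rho_0-1))<\rho_0$. By induction, $L_N\le K\rho_0^N$ for a large constant $K$. This proves (i).

In case (ii), $\chi(s)=e^{1/s-1}$ and the nodes lie in $[1/L_N,1]$. On a complex disc of radius $1/(2L_N^2)$ centered in this interval, $|1/s|\le L_N+1$. The mean value theorem for divided differences and Cauchy's estimate give

$$|\chi[s_0,\dots,s_k]|\le e^{L_N}(2L_N^2)^k.$$

Hence

$$L_{N+1}\le L_N+N\log(6L_N^2)+N+5.$$

By induction, $L_N\le KN^{5/2}$ for a large constant $K$. This proves (ii). □

By (i), the order $\log\log(1/\Delta)$ in Theorem 3 is optimal, and the factor in front of it cannot be independent of the problem. By (ii), subanalyticity cannot be replaced by definability in an arbitrary o-minimal structure, even for strongly monotone Lipschitz problems.

**Remark 2** The bound cannot be uniform even over a semialgebraic family with two parameters. Let $F(x)=\max\{-p,\min\{p,x-\theta\}\}$ with $p=4^{-N}$, and choose the intervals $I_1,\dots,I_N$ as in the proof of Proposition 2. For $\theta\in I_N$, the first $N$ answers are $\pm p$, and $G(x^i)\ge F(x^i)(x^i-\theta)\ge16^{-N}$ for all $i\le N$.

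## 5 Application to variational inequality and Nash equilibrium problems

In this section, we say that the Bundle Algorithm *solves a problem quadratically* if the conclusions of Theorem 3 hold for the indicated bifunction and the limit solves that problem. We begin with the two variational inequalities treated in [22]. The set $C$ is again any nonempty compact convex set.

**Theorem 5** *(i) Let $F:C\to\mathbb R^n$ and $\varphi:C\to\mathbb R$ be continuous and subanalytic, with $\varphi$ convex. Using only values of $F$ and $\varphi$, the Bundle Algorithm solves quadratically the problem of finding $x^*\in C$ such that*

$$\langle F(x^*),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\quad\text{for all } y\in C.$$

*(ii) Let $F:C\to2^{\mathbb R^n}$ be continuous, with nonempty compact convex values and subanalytic graph. Using values of $f(x,y)=\max_{\xi\in F(x)}\langle\xi,y-x\rangle$, the Bundle Algorithm solves quadratically the problem of finding $x^*\in C$ such that, for some $\xi^*\in F(x^*)$,*

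$$\langle\xi^*,y-x^*\rangle\ge0\quad\text{for all } y\in C.$$

*If $F$ is also monotone, one arbitrary element of $F(x)$ suffices to evaluate $f(x,\cdot)$.*

*Proof.* For (i), apply Theorem 3 to $f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)$.

In (ii), the graph of $F$ is compact, hence definable. So $f$ is definable by (S1), and it is continuous because $F$ is. Theorem 3 applies, and the minimax theorem on $F(x^*)\times C$ provides $\xi^*$.

Suppose that $F$ is monotone, and let $\xi,\xi'\in F(x)$ and $y\in C$. By continuity, there are $\xi_t\in F(x+t(y-x))$ with $\xi_t\to\xi'$ as $t\downarrow0$. Monotonicity gives $\langle\xi_t-\xi,y-x\rangle\ge0$, and so $\langle\xi'-\xi,y-x\rangle\ge0$. Exchanging $\xi$ and $\xi'$ yields equality. Thus $f(x,y)=\langle\xi,y-x\rangle$ for every $\xi\in F(x)$. □

Next, consider a game with compact convex strategy sets and continuous subanalytic losses $\ell_i$, each convex in the strategy of player $i$. Its Nash equilibria are the solutions of (EP) for

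$$f(x,y)=\sum_i\big[\ell_i(y_i,x_{-i})-\ell_i(x)\big].$$

Theorem 3 applies directly, with no monotonicity or potential structure. It also covers constraints which depend on $x$ and are known only through their values, as in generalized Nash games.

**Theorem 6** *Let $f$ and $C$ be as in Theorem 3. Let $g:C\times C\to\mathbb R$ be continuous and subanalytic. Assume that, for each $x\in C$, the function $g(x,\cdot)$ is convex and takes a negative value. Then the Bundle Algorithm, applied to*

$$\hat f(x,y)=\max\{f(x,y),g(x,y)\}-\max\{0,g(x,x)\},$$

*solves quadratically the problem of finding $x^*\in C$ such that $g(x^*,x^*)\le0$ and $f(x^*,y)\ge0$ for all $y\in C$ with $g(x^*,y)\le0$.*

*Proof.* The function $\hat f$ satisfies the assumptions of Theorem 3. The limit $x^*$ minimizes $\max\{f(x^*,\cdot),g(x^*,\cdot)\}$ over $C$. If $g(x^*,x^*)>0$, this maximum equals $g(x^*,\cdot)$ near $x^*$. Then $x^*$ minimizes the convex function $g(x^*,\cdot)$, which is impossible because that function takes a negative value.

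So $g(x^*,x^*)\le0$, and $f(x^*,y)\ge0$ whenever $g(x^*,y)<0$. By convexity, such points $y$ are dense among those with $g(x^*,y)\le0$. Continuity completes the proof. □

Finally, the set $C$ may be unbounded in [22]. The monotonicity condition used there implies pseudomonotonicity, that is, $f(x,y)\ge0\Rightarrow f(y,x)\le0$. Under this property, compactness can be replaced by a bound on one solution.

**Theorem 7** *Let $C$ be closed and convex. Let $f$ be continuous, subanalytic and pseudomonotone on $C\times C$, with $f(x,x)=0$ and $f(x,\cdot)$ convex for all $x\in C$. Assume that (EP) has a solution $\bar x$ with $\|\bar x\|<r$. Then the Bundle Algorithm, applied on $C_r=\{x\in C:\|x\|\le r\}$, solves (EP) on $C$ quadratically, the gap being measured on $C_r$.*

*Proof.* Theorem 3 gives a limit $x^*$ with $f(x^*,\cdot)\ge0$ on $C_r$. Since $f(\bar x,x^*)\ge0$, pseudomonotonicity gives $f(x^*,\bar x)\le0$. So $\bar x$ minimizes $f(x^*,\cdot)$ over $C_r$, with value zero. As $\|\bar x\|<r$, it is a local minimizer over $C$, and hence a global one. Therefore $f(x^*,\cdot)\ge0$ on $C$. □

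## References

1. Blum, E., Oettli, W.: From Optimization and Variational Inequalities to Equilibrium Problems. Math. Stud. **63**, 123–145 (1994)
2. Bolte, J., Daniilidis, A., Lewis, A.: Tame Functions Are Semismooth. Math. Program. **117**, 5–19 (2009)
3. Brent, R., Winograd, S., Wolfe, P.: Optimal Iterative Processes for Root-Finding. Numer. Math. **20**, 327–341 (1973)
4. Cellina, A.: Approximation of Set Valued Functions and Fixed Point Theorems. Ann. Mat. Pura Appl. **82**, 17–24 (1969)
5. Charisopoulos, V., Davis, D.: A Superlinearly Convergent Subgradient Method for Sharp Semismooth Problems. arXiv:2201.04611 (2022)
6. Chow, S.N., Mallet-Paret, J., Yorke, J.A.: Finding Zeroes of Maps: Homotopy Methods That Are Constructive with Probability One. Math. Comput. **32**, 887–899 (1978)
7. van den Dries, L.: A Generalization of the Tarski–Seidenberg Theorem, and Some Nondefinability Results. Bull. Am. Math. Soc. **15**, 189–193 (1986)
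8. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
9. van den Dries, L., Miller, C.: Geometric Categories and O-minimal Structures. Duke Math. J. **84**, 497–540 (1996)
10. Gebken, B., Ulbrich, M.: Superlinear Convergence in Nonsmooth Optimization via Higher-Order Cutting-Plane Models. arXiv:2603.23236 (2026)
11. Gfrerer, H., Outrata, J.V.: On a Semismooth\* Newton Method for Solving Generalized Equations. SIAM J. Optim. **31**, 489–517 (2021)
12. Gol'shtein, E.G.: A Method for Solving Variational Inequalities Defined by Monotone Mappings. Comput. Math. Math. Phys. **42** (7), 921–930 (2002)
13. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential Lower Bounds for Finding Brouwer Fixed Points. J. Complexity **5**, 379–416 (1989)
14. Konnov, I.V.: The Application of a Linearization Method to Solving Nonsmooth Equilibrium Problems. Russ. Math. **40** (12), 54–62 (1996)
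15. Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient Convex Optimization with Membership Oracles. In: Proceedings of the 31st Conference on Learning Theory (2018)
16. Lemaréchal, C., Mifflin, R.: Global and Superlinear Convergence of an Algorithm for One-Dimensional Minimization of Convex Functions. Math. Program. **24**, 241–256 (1982)
17. Lewis, A.S., Wylie, C.J.S.: A Simple Newton Method for Local Nonsmooth Optimization. arXiv:1907.11742 (2019)
18. Mastroeni, G.: On Auxiliary Principle for Equilibrium Problems. In: P. Daniele, F. Giannessi and A. Maugeri (eds.), Equilibrium Problems and Variational Models. Kluwer, Dordrecht, 2003, pp. 289–298
19. Mifflin, R., Sagastizábal, C.: A VU-Algorithm for Convex Minimization. Math. Program. **104**, 583–608 (2005)
20. Morgan, A.P., Sommese, A.J., Wampler, C.W.: A Power Series Method for Computing Singular Solutions to Nonlinear Analytic Systems. Numer. Math. **63**, 391–409 (1992)
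21. Muu, L.D., Quoc, T.D.: Regularization Algorithms for Solving Monotone Ky Fan Inequalities with Application to a Nash–Cournot Equilibrium Model. J. Optim. Theory Appl. **142**, 185–204 (2009)
22. Nguyen, T.T.V., Strodiot, J.J., Nguyen, V.H.: A Bundle Method for Solving Equilibrium Problems. Math. Program. **116**, 529–552 (2009)
23. Qi, L., Sun, J.: A Nonsmooth Version of Newton's Method. Math. Program. **58**, 353–367 (1993)
24. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
25. Saigal, R.: On the Convergence Rate of Algorithms for Solving Equations That Are Based on Methods of Complementary Pivoting. Math. Oper. Res. **2**, 108–124 (1977)
26. Salmon, G., Strodiot, J.J., Nguyen, V.H.: A Bundle Method for Solving Variational Inequalities. SIAM J. Optim. **14** (3), 869–893 (2004)
27. Scarf, H.: The Approximation of Fixed Points of a Continuous Mapping. SIAM J. Appl. Math. **15**, 1328–1343 (1967)
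28. Stoer, J., Wechs, M., Mizuno, S.: High Order Infeasible-Interior-Point Methods for Solving Sufficient Linear Complementarity Problems. Math. Oper. Res. **23**, 832–862 (1998)
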